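# Stable patterns in nD-systems and exponentially smaller Macaulay matrices for forms of equal degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macaulay's matrix decides whether forms of degree $m$ in $n$ variables have a common zero. It uses all monomials of one degree. The same simplex of monomials serves as a stable pattern in the nD-systems approach to polynomial optimization. Its size exceeds the Bézout number $m^{n-1}$ by a factor exponential in $n$.

We show that an exponential part of this factor can be removed, and that another exponential part cannot. Every binary tree on the variables selects a submatrix that still decides solvability for all systems of forms of degree $m$, over any field. For suitable trees it is exponentially smaller than Macaulay's matrix for every $m\ge2$. For quadrics it has $O(2.97^n)$ columns instead of about $4^n$. Conversely, every matrix built from a fixed set of monomial multipliers that decides solvability for all such systems has at least $\frac13\big(m+\frac{m-1}4\big)^{n-1}$ columns.

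For full recursions of order $m\ge3$ we obtain similar upper and lower bounds on stable patterns in every dimension. We also prove that applying a Stetter-Möller matrix by means of these recursions has an unavoidable exponential overhead. The exact base of the exponential is not determined.

*Key words:* Macaulay matrix, resultant, nD-systems, stable patterns, Stetter-Möller matrix method, lower bounds

## 1 Introduction

The global minimum of a dominated polynomial $\lambda(x_1^{2d}+\dots+x_n^{2d})+q(x)$, with $\lambda>0$ and $\deg q<2d$, is an eigenvalue of a matrix of order $m^n$, where $m=2d-1$; see Hanzon and Jibetean (2003) and Möller and Stetter (1995). Bleylevens, Peeters and Hanzon (2005) proposed to apply such matrices to vectors without building them, by running a system of multidimensional recursions. They asked how few recursion steps suffice, and introduced *stable patterns*: sets of time instants from which a translate of the same set can be computed. They found the smallest pattern for $n=2$. For general $n$ they showed that a full simplex is stable, and for $n=3$ they observed in examples that a corner can be deleted.

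Essentially the same simplex indexes the columns of the matrix of Macaulay (1902). Up to factors polynomial in $n$, both exceed $m^{n-1}$ by the factor $(m/(m-1))^{(m-1)n}$, which lies between $2^n$ and $\mathrm e^n$. Macaulay's degree is sharp for the full simplex. We ask whether his number of monomials is sharp too, and obtain the following results for $n,m\ge2$.

(i) Each binary tree on the variables gives a stable pattern (Section 6). It also gives a submatrix of Macaulay's matrix that has full column rank exactly when the given forms of degree $m$ have no common zero (Section 7). For suitable trees, both have at most $4\sqrt n\,(3/4)^{\lfloor n/2\rfloor}$ times the size of the corresponding simplex. Deeper trees save more (Section 8).

(ii) Every matrix built from a fixed set of monomial multipliers that decides solvability in this way has at least $\frac13(m+\frac{m-1}4)^{n-1}$ columns. Every stable pattern for full recursions has at least $\frac13(m+\frac{m-2}4)^{n-1}$ points (Section 5). The optimal size is thus $m^{n-1}\exp(\Theta(n))$ as $n\to\infty$. This holds uniformly in $m\ge2$ for matrices, and in $m\ge3$ for patterns.

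(iii) Let $q$ be dense and let $m$ be fixed. Applying one Stetter-Möller matrix $A_{x_j}^T$ by the recursions takes at most $nm^{n-1}$ steps if $q$ is quadratic. As soon as $q$ is cubic, every order of evaluation takes exponentially more than $m^n$ steps (Section 5).

Smaller matrices have been sought by greedy and incremental methods; see Canny and Pedersen (1993), Emiris and Canny (1995), Checa and Emiris (2022) and Martyushev et al. (2022). Emiris (1996) analysed the factor $\mathrm e^n$ for sparse resultant matrices. We know of no earlier matrix of monomial multiples that gains an exponential factor for dense forms of equal degree, nor of an exponential lower bound on the overhead. The hybrid matrices of D'Andrea and Dickenstein (2001) are also exponentially smaller than Macaulay's. They are smaller than our bounds as well, with about $2.6^n$ columns for quadrics. However, they contain a Bezoutian block whose entries have degree $n$ in the coefficients. In the matrices studied here, each row is a shifted copy of one input form.

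Some ingredients are familiar. Our multiplier sets are the lattice points of nestohedra (Postnikov, 2009). Deriving rank statements from the vanishing of cohomology is a standard use of Castelnuovo-Mumford regularity; see for instance Eisenbud and Schreyer (2003). The choice of a recursion resembles the cup game of Dietz and Sleator (1987), although we count reachable configurations rather than bound their height.

## 2 Algebraic background

Throughout, $n,m\ge2$ and $\mathbb N=\{0,1,\dots\}$. The unit vectors are $e_1,\dots,e_n$. The sum of the entries of a vector $\alpha$ is its *total* $|\alpha|$. We put
$$\Delta_s=\{\beta\in\mathbb N^n:|\beta|=s\}.$$

Let $K$ be a field, and let $B\subset\mathbb N^n$ be a nonempty set of vectors of equal total. For forms $F_1,\dots,F_r\in K[x_1,\dots,x_n]$ of degree $m$, let $\mathrm{Syl}_B(F)$ be the coefficient matrix of the polynomials $x^bF_j$, with $b\in B$ and $1\le j\le r$. Its columns are indexed by $B+\Delta_m$.

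**Definition 2.1** The set $B$ is *decisive* if the following holds for every $r$ and all such forms: $\mathrm{Syl}_B(F)$ has full column rank if and only if the forms have no common zero in $\mathbb P^{n-1}(\bar K)$.

The classical theorem of Macaulay (1902) and Lazard (1981) states that $\Delta_{(n-1)(m-1)}$ is decisive. The resulting matrix has $\binom{nm}{n-1}$ columns. One implication in the definition holds for every $B$.

**Lemma 2.2** If the forms have a common zero, then $\mathrm{Syl}_B(F)$ does not have full column rank.

**Proof.** Let $\xi\in\bar K^n$ be a common zero with $\xi_i\ne0$. Choose $b\in B$ such that $x^b$ has the least order of vanishing at $\xi$. Every row vanishes at $\xi$ to a higher order than $x^bx_i^m$. Hence this monomial is not in the row space. □

One elementary estimate occurs in both the upper and the lower bound.

**Lemma 2.3** For $g\ge2$, the number $\rho_g=(1-1/g)^{g-1}+(1-1/g)^g$ is at most $3/4$.

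**Proof.** With $u=1/g$ we have
$$\log\rho_g=\Big(\frac1u-1\Big)\log(1-u)+\log(2-u)=\log2-1+\sum_{j\ge1}\frac{u^j}{j}\Big(\frac1{j+1}-\frac1{2^j}\Big).$$
The coefficients of the series are nonnegative, so $\rho_g\le\rho_2=3/4$. □

## 3 Recursions and stable patterns

The first order conditions of a dominated polynomial have the form $x_i^m=f^{(i)}(x)$, with $\deg f^{(i)}\le g=\deg q-1\le m-1$. Reading the variables as shift operators $\sigma_i$ gives the recursions
$$y_{t+me_i}=f^{(i)}(\sigma_1,\dots,\sigma_n)\,y_t,\qquad t\in\mathbb N^n,\quad i=1,\dots,n.$$
A solution is determined by its values $v$ on the cube $C=\{0,\dots,m-1\}^n$. Let $A_{x_j}$ be the matrix of multiplication by $x_j$ in the quotient algebra. Then the values of the solution on $C+e_j$ form the vector $A_{x_j}^Tv$.

We use the cost model of Bleylevens et al. (2005, Section 7), with full recursions and uniform costs. Each $f^{(i)}$ contains every monomial of degree at most $g$, as happens for dense $q$. Each application of a recursion counts as one step. Unless stated otherwise, $g=m-1$.

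**Definition 3.1** A *schedule* is a finite set $P\subset\mathbb N^n\setminus C$ such that each $t\in P$ has an index $i$ with
$$t-me_i+\beta\in P\cup C\qquad\text{for all }\beta\in\mathbb N^n,\ |\beta|\le g.$$
It computes the values of $y$ on $P\cup C$ in $\#P$ steps.

**Definition 3.2** Let $w\in\mathbb Z^n$ have total $1$. A finite nonempty set $S\subset\mathbb Z^n$ of points of equal total is a *stable pattern with shift $w$* if each $s\in S$ has an index $i$ with
$$s+w-me_i+\Delta_{m-1}\subset S.$$

This is Definition 7.2 of Bleylevens et al. (2005), for full recursions and away from the cube. Their simplex pattern is $\Delta_{n(m-1)}$, which has $\binom{nm-1}{n-1}$ points.

**Lemma 3.3** The shift of a stable pattern is a unit vector.

**Proof.** Fix $j$, choose $s\in S$ with least $s_j$, and take $l\ne j$. The point $s+w-me_i+(m-1)e_l$ lies in $S$, so $w_j\ge0$. Since $|w|=1$, the claim follows. □

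## 4 Problem statement

We study three questions, with emphasis on the dependence on $n$.

(i) How few steps suffice to compute $A_{x_j}^Tv$?

(ii) How small can a stable pattern be?

(iii) How few columns can the matrix of a decisive set have?

The next section gives lower bounds for all three by a single counting argument.

## 5 An exponential lower bound

**Definition 5.1** Let $g\ge1$. A set $W\subset\mathbb Z^k$ is *$g$-closed* if every $w\in W$ satisfies at least one of the following conditions.

(C1) $w+e_i\in W$ for all $i=1,\dots,k$.

(C2) For some $i$, $w-me_i+\beta\in W$ for all $\beta\in\mathbb N^k$ with $|\beta|\le g$.

Two properties of such sets pull in opposite directions. A finite closed set contains a distorted cube, which forces its neighbourhoods to grow quickly. Yet these neighbourhoods are covered by few translates of the set.

**Lemma 5.2** Let $W$ be finite, nonempty and $g$-closed. There are integers $a_i(\alpha_1,\dots,\alpha_{i-1})$ such that, for every $\alpha\in\{0,\dots,m-1\}^k$, the point $p(\alpha)$ with coordinates
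$$p_i(\alpha)=a_i(\alpha_1,\dots,\alpha_{i-1})+\alpha_i$$
lies in $W$.

**Proof.** We use induction on $k$. The case $k=0$ is trivial. Let $a_1$ be the least first coordinate in $W$, and put
$$W_\ell=\{w'\in\mathbb Z^{k-1}:(a_1+\ell,w')\in W\},\qquad0\le\ell\le m-1.$$
At a point of one of these slices, (C2) cannot hold with $i=1$. Indeed, $\beta=0$ would give a first coordinate below $a_1$. Hence every $W_\ell$ is $g$-closed.

If $w$ lies in slice $\ell$, then $W$ contains either $w+e_1$ or a point $w-me_i+e_1$ with $i\ne1$. Both have first coordinate $a_1+\ell+1$. So all $m$ slices are nonempty, and the induction hypothesis applies to each. □

**Lemma 5.3** Let $W$ be $g$-closed, $w\in W$ and $u\in\mathbb N^k$. Then
$$w+u=w'+mz\quad\text{for some }w'\in W,\ z\in\mathbb N^k\text{ with }g|z|\le|u|+g-1.$$

**Proof.** We use induction on $|u|$. For $u=0$ take $z=0$. Let $u\ne0$. If $w$ satisfies (C1), move one unit from $u$ to $w$ and apply the induction hypothesis.

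Otherwise choose $\beta\in\mathbb N^k$ with $\beta\le u$ and $|\beta|=\min(g,|u|)$, and write
$$w+u=(w-me_i+\beta)+(u-\beta)+me_i,$$
with $i$ as in (C2). If $|u|\le g$, take $z=e_i$. If $|u|>g$, apply the induction hypothesis to the first two terms. This gives $g|z|\le g+(|u|-g)+g-1$. □

**Theorem 5.4** Let $1\le g\le m$. Every finite nonempty $g$-closed set $W\subset\mathbb Z^k$ satisfies
$$\#W\ \ge\ \frac13\Big(m+\frac{g-1}4\Big)^k.$$

**Proof.** For $g=1$ use Lemma 5.2. Let $g\ge2$ and $\theta=1-1/g$. Define weights on $\mathbb Z$ by
$$\psi(x)=\begin{cases}1-\theta^g,&0\le x\le g-2,\\ 1,&g-1\le x\le m+g-2,\\ 0,&\text{otherwise.}\end{cases}$$
For every integer $b$,
$$\sum_{z\ge0}\psi(b+mz)\,\theta^{gz}\le1.\tag{1}$$
Indeed, the sum has at most two nonzero terms. If it has two, they are $(1-\theta^g)\theta^{gz}$ and $\theta^{g(z+1)}$ for some $z\ge0$, and they add up to $\theta^{gz}$.

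For $x\in\{0,\dots,m+g-2\}^k$, put $\alpha_i=\min(x_i,m-1)$ and $u=x-\alpha$. By Lemmas 5.2 and 5.3 we may choose $w(x)\in W$ and $z(x)\in\mathbb N^k$ such that
$$p(\alpha)+u=w(x)+mz(x),\qquad \theta^{|u|}\le\theta^{1-g}\,\theta^{g|z(x)|}.\tag{2}$$
We evaluate $\Sigma=\sum_x\theta^{|u|}\prod_i\psi(x_i)$ in two ways.

First, the sum factors over the coordinates. Each factor equals
$$m-(g-1)\theta^g+\sum_{j=1}^{g-1}\theta^j=m+(g-1)(1-\rho_g).$$
By Lemma 2.3, $\Sigma\ge(m+\frac{g-1}4)^k$.

Second, group the terms according to $w=w(x)$. For fixed $w$, the equality in (2) reads
$$x_i=w_i-a_i(\alpha_1,\dots,\alpha_{i-1})+mz_i.$$
Thus $z$ determines $x$ recursively, and the offset $w_i-a_i$ depends only on $z_1,\dots,z_{i-1}$. Sum over $z_k$, then over $z_{k-1}$, and so on, applying (1) each time. This gives
$$\sum_{x:\,w(x)=w}\ \prod_i\psi(x_i)\,\theta^{gz_i(x)}\le1.$$
The inequality in (2) now yields $\Sigma\le\theta^{1-g}\,\#W$. Finally, $\theta^{1-g}=(1+\frac1{g-1})^{g-1}<3$. □

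**Theorem 5.5**

(a) If $\mathrm{Syl}_B(x_1^m,\dots,x_n^m)$ has full column rank, and in particular if $B$ is decisive, then
$$\#(B+\Delta_m)\ge\frac13\Big(m+\frac{m-1}4\Big)^{n-1}.$$

(b) Every stable pattern $S$ satisfies
$$\#S\ge\frac13\Big(m+\frac{m-2}4\Big)^{n-1}.$$

(c) Let $1\le g\le m-1$. For full recursions of degree $g$, every schedule that computes $A_{x_j}^Tv$ takes at least
$$\frac1n\Big[\frac13\Big(m+\frac{g-1}4\Big)^n-m^n\Big]$$
steps. There is such a schedule with at most $2(\mathrm em)^n$ steps. For $g=1$ there is one with $nm^{n-1}$ steps.

**Proof.** Let $\pi$ delete the last coordinate. It is injective on any set of points of equal total.

(a) Put $E=B+\Delta_m$. Each row has a single nonzero entry. Full column rank therefore means that every $\alpha\in E$ equals $b+me_i$ for some $b\in B$ and some $i$. Moreover, $b+\Delta_m\subset E$. If $i<n$, then $\pi(\alpha)$ satisfies (C2) in $\pi(E)$ with $g=m$. If $i=n$, it satisfies (C1). Apply Theorem 5.4.

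(b) By Lemma 3.3 and symmetry we may assume that the shift is $e_n$. Let $s\in S$, and let $i$ be as in Definition 3.2. If $i<n$, then $\pi(s)$ satisfies (C2) in $\pi(S)$ with $g=m-1$. If $i=n$, it satisfies (C1). Apply Theorem 5.4.

(c) Let $P$ be the schedule. Permuting coordinates turns it into a schedule for each of the $n$ matrices. Let $W$ be the union of these $n$ schedules and $C$. The points of $C$ satisfy (C1), and all other points satisfy (C2). Since $\#W\le n\,\#P+m^n$, Theorem 5.4 gives the lower bound.

The points outside $C$ of total at most $n(m-1)+1$ form a suitable schedule. Their number is at most $\binom{nm+1}{n}\le2(\mathrm em)^n$. For $g=1$ it suffices to take the points with one coordinate equal to $m$ and all others less than $m$. A recursion resets that coordinate to zero and then adds at most one unit. □

The proof of (a) uses only that every column is some $b+me_i$ for which all of $b+\Delta_m$ are columns. It therefore also covers matrices in which each form has its own set of multipliers.

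## 6 Stable patterns from binary trees

Let $\mathcal T$ be a rooted binary tree with leaves $1,\dots,n$, in which every internal node has two children. We identify a node with the set $A$ of leaves below it, and write $\alpha(A)=\sum_{i\in A}\alpha_i$. For $s\ge0$ define
$$U_s=\big\{\alpha\in\mathbb N^n:\ |\alpha|=(n-1)(m-1)+s,\quad \alpha(A)\ge(\#A-1)(m-1)\text{ for every node }A\big\}.$$
Clearly $U_s+\Delta_j\subset U_{s+j}$.

**Proposition 6.1** Every $\alpha\in U_m$ has an index $i$ with $\alpha-me_i\in U_0$. Consequently $U_m=U_0+\Delta_m$, and $U_{m-1}$ is a stable pattern for each of the $n$ unit shifts.

**Proof.** Call a node $A$ *heavy* if $\alpha(A)\ge\#A\,(m-1)+1$. The root is heavy, and a heavy internal node has a heavy child. Descend through heavy nodes to a leaf $i$.

Subtracting $me_i$ affects only the nodes on this path. Each of them retains a sum of at least
$$\#A\,(m-1)+1-m=(\#A-1)(m-1).$$
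Hence $\alpha-me_i\in U_0$. The remaining claims follow from $U_0+\Delta_m\subset U_m$, $U_{m-1}+e_j\subset U_m$ and $U_0+\Delta_{m-1}\subset U_{m-1}$. □

**Example 1** For $n=2$, the pattern $U_{m-1}$ consists of $2m-1$ consecutive points. For $n=3$, it is the simplex with one corner point deleted if $m=2$, and with three points of one corner deleted if $m=3$. These patterns appear in Sections 7.1 and 7.2 of Bleylevens et al. (2005). Their worked example has $n=4$ and $m=7$. There the tree $\{\{1,2\},\{3,4\}\}$ reduces the simplex pattern from $2925$ points to $2015$.

The patterns also supply the lower order terms that the recursions need.

**Proposition 6.2** If all coordinates of $t$ are at least $m-1$, then $y_t$ can be computed in at most
$$\big(|t|-n(m-1)\big)\,\#U_{m-1}+\binom{nm}{n}$$
steps.

**Proof.** Choose a path $c_0=0,c_1,\dots,c_L=t-(m-1,\dots,m-1)$ whose steps are unit vectors. Compute all points of total at most $n(m-1)$, and then the layers $U_{m-1}+c_\ell$ for $\ell=1,\dots,L$. The last layer contains $t$, because $(m-1,\dots,m-1)\in U_{m-1}$.

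By Proposition 6.1, a point of layer $\ell$ has the form $b+me_i+c_{\ell-1}$ with $b\in U_0$. It requires the points $b+\beta+c_{\ell-1}$, where $|\beta|=m-1-h$ and $h\ge0$. If $h\le\ell-1$, such a point lies in $U_{m-1}+c_{\ell-1-h}$. Otherwise its total is less than $n(m-1)$. □

We next count the points. For a node $A$, let $H_A(\theta)=\sum_{s\ge0}\#U_s(A)\,\theta^s$, where $U_s(A)$ is defined from the subtree at $A$. A leaf gives $H_A=1/(1-\theta)$. A pair of sibling leaves gives $H_A=\sum_{s\ge0}(s+m)\theta^s$.

**Lemma 6.3** If the nodes $A_1,\dots,A_L$ partition the leaves and $0<\theta<1$, then
$$\#U_m\le\frac{1-\theta}{\theta}\prod_{j=1}^L\theta^{1-m}H_{A_j}(\theta).$$

**Proof.** A point of $U_s$ restricts to points of the sets $U_{s_j}(A_j)$, where $\sum_js_j=s+(L-1)(m-1)$. Therefore
$$\sum_{s\ge0}\#U_s\,\theta^{s+(L-1)(m-1)}\le\prod_jH_{A_j}(\theta).$$
Adding $e_1$ shows that $\#U_s$ is nondecreasing in $s$. So the terms with $s\ge m$ contribute at least $\#U_m\,\theta^{1+L(m-1)}/(1-\theta)$ to the left side. □

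**Theorem 6.4** If $\mathcal T$ has $\lfloor n/2\rfloor$ pairs of sibling leaves, then
$$\#U_{m-1}\le\#U_m\le4\sqrt n\,\Big(\frac34\Big)^{\lfloor n/2\rfloor}\binom{nm-1}{n-1}.$$

**Proof.** Take $\theta=1-1/m$ and put $\gamma=m^m/(m-1)^{m-1}$. In Lemma 6.3, a leaf contributes the factor $\gamma$. A pair contributes $\theta^{1-m}m(2m-1)=\gamma^2\rho_m$. By Lemma 2.3,
$$\#U_m\le\frac{\gamma^n}{m-1}\Big(\frac34\Big)^{\lfloor n/2\rfloor}.$$
The entropy bound for binomial coefficients (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7) gives
$$\binom{nm-1}{n-1}=\frac1m\binom{nm}{n}\ge\frac{\gamma^n}{m\sqrt{8n(1-1/m)}}.$$
The claim follows because $\sqrt{8nm/(m-1)}\le4\sqrt n$. □

Since $\binom{nm-1}{n-1}\le\binom{nm}{n-1}$, the same saving holds relative to the number of columns of Macaulay's matrix.

## 7 The tree matrices decide solvability

Proposition 6.1 says that $\mathrm{Syl}_{U_0}(x_1^m,\dots,x_n^m)$ has full column rank. This already implies full rank for generic forms. We now show that no genericity is needed.

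**Theorem 7.1** Let $K$ be any field and $\mathcal T$ any binary tree.

(a) The set $U_0$ is decisive.

(b) Let $F_1,\dots,F_{n-1}$ be forms of degree $m$ that define a finite subscheme $X\subset\mathbb P^{n-1}$. Suppose that no point of $X$ has $x_i=x_j=0$ for sibling leaves $i,j$. Then the rows of $\mathrm{Syl}_{U_0}(F)$ span exactly those forms supported on $U_m$ that vanish on the scheme $X$. They span a subspace of codimension $m^{n-1}$.

Let $M$ be the monomial ideal spanned by the $x^\alpha$ with $\alpha\in\bigcup_sU_s$. We grade it so that $M_s$ is spanned by $U_s$. Define $M_A$ in the same way for the subtree at a node $A$. Below, $H^i_{\mathfrak m}$ denotes local cohomology at the ideal generated by the relevant variables.

**Lemma 7.2** We have $H^0_{\mathfrak m}(M)=0$. For $i\ge1$,
$$H^i_{\mathfrak m}(M)_s=0\qquad\text{whenever }s\ge-(i-1)m.$$

**Proof.** We prove this for every $M_A$, by induction on the subtree. At a leaf, $M_A=K[x]$. Its only local cohomology is $H^1_{\mathfrak m}$, which lies in negative degrees.

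Let $A$ have children $A'$ and $A''$. Put $Q=M_{A'}\otimes_KM_{A''}$, and give a product of elements of degrees $s'$ and $s''$ the degree $s'+s''-(m-1)$. Then $M_A=Q_{\ge0}$.

The Čech complex of $Q$ is the tensor product over $K$ of the two Čech complexes. Hence
$$H^i_{\mathfrak m}(Q)=\bigoplus_{i'+i''=i}H^{i'}_{\mathfrak m}(M_{A'})\otimes_KH^{i''}_{\mathfrak m}(M_{A''}).$$
Only terms with $i',i''\ge1$ contribute, so this vanishes for $i\le1$. For $i\ge2$, its degrees are at most
$$\big(-(i'-1)m-1\big)+\big(-(i''-1)m-1\big)-(m-1)=-(i-1)m-1.$$

The quotient $Q/M_A$ has finite length and lies in negative degrees. The long exact sequence gives
$$H^0_{\mathfrak m}(M_A)=0,\qquad H^1_{\mathfrak m}(M_A)\cong Q/M_A,\qquad H^i_{\mathfrak m}(M_A)\cong H^i_{\mathfrak m}(Q)\quad(i\ge2).$$
This proves the claim. □

**Proof of Theorem 7.1.** We may assume that $K$ is algebraically closed. Let $\mathcal M$ be the sheaf of $M$ on $\mathbb P^{n-1}$. The standard comparison of local and sheaf cohomology (Eisenbud, 2005, Appendix 1) turns Lemma 7.2 into
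$$H^0(\mathcal M(s))=M_s\quad(s\ge0),\qquad H^i(\mathcal M(s))=0\quad(i\ge1,\ s\ge-im).\tag{3}$$

Let $F_1,\dots,F_r$ define the scheme $X$. In case (a) we may assume $X=\emptyset$, by Lemma 2.2. Tensor the Koszul complex of the forms with $\mathcal M(m)$. This gives a complex
$$\cdots\to\mathcal K_2\to\mathcal K_1\to\mathcal K_0\to\mathcal M(m)\otimes\mathcal O_X\to0,\qquad\mathcal K_i=\mathcal M(m-im)^{\oplus\binom ri}.\tag{4}$$

We claim that (4) is exact. At a point outside $X$, the Koszul complex is locally split exact, so it stays exact after tensoring. At a point of $X$ in case (b), the forms are a regular sequence. Every internal node contains two sibling leaves, and hence a variable that is nonzero at this point. A high power of the product of the nonzero variables therefore belongs to $M$. So the inclusion $\mathcal M(m)\subset\mathcal O(n(m-1)+1)$ is an equality near the point, and (4) is exact there too.

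By (3), $H^i(\mathcal K_i)=H^i(\mathcal K_{i+1})=0$ for all $i\ge1$. Split (4) into short exact sequences. The vanishing of the groups $H^i(\mathcal K_i)$ gives surjectivity on the right in
$$M_0^{\,r}\xrightarrow{\ (F_1,\dots,F_r)\ }M_m\longrightarrow H^0\big(\mathcal O_X(n(m-1)+1)\big)\longrightarrow0.$$
The vanishing of the groups $H^i(\mathcal K_{i+1})$ gives exactness in the middle.

The image of the first map is the row space of $\mathrm{Syl}_{U_0}(F)$. The last space is zero in case (a). In case (b) it has dimension $m^{n-1}$, by Bézout's theorem. □

If the zeros in (b) are simple, then over $\bar K$ the null space has as a basis the vectors $(\xi^\alpha)_{\alpha\in U_m}$ for $\xi\in X$. This is the structure used by eigenvalue methods such as that of Telen et al. (2018). The smaller matrix also determines the resultant.

**Corollary 7.3** For $n$ forms of degree $m$ with indeterminate coefficients, the greatest common divisor of the maximal minors of $\mathrm{Syl}_{U_0}(F)$ is the resultant, up to a nonzero constant.

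**Proof.** Work over $\bar K$. The resultant is irreducible, and it has degree $m^{n-1}$ in the coefficients of $F_n$ (Jouanolou, 1991). By Theorem 7.1(a), the greatest common divisor is a positive power of it.

Specialize to $F_i=x_i^m-x_n^m$ for $i<n$, and $F_n=x_n^m$. By part (b), the rows of $F_1,\dots,F_{n-1}$ span a subspace of codimension $m^{n-1}$. By part (a), all rows together span the whole space. So some nonzero maximal minor uses exactly $m^{n-1}$ rows of $F_n$. The power is therefore one. □

## 8 Comparison of sizes

Theorem 6.4 uses only the lowest level of the tree. To use more levels, put $w=1/(1-\theta)$. At an internal node, $H_A$ is obtained from $H_{A'}H_{A''}$ by deleting the first $m-1$ coefficients and dividing by $\theta^{m-1}$. By Vandermonde's identity, this operation is the linear substitution
$$w^j\longmapsto\sum_{l=0}^{j-1}\binom{m-2+l}{l}w^{j-l}.\tag{5}$$

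**Proposition 8.1** Let $\mathcal T$ contain $\lfloor n/8\rfloor$ disjoint balanced subtrees with eight leaves. For fixed $m$ and $n\to\infty$, we have $\#U_m=O(c^n)$, where

- $c=2.97$ for $m=2$;
- $c=4.93$ for $m=3$;
- $c=1.97\,m$ for all sufficiently large $m$.

**Proof.** Let $H$ be the series of a balanced tree with eight leaves. It is obtained from $w$ by three rounds of squaring and applying (5). By Lemma 6.3 it suffices to find $\theta$ with $\theta^{1-m}H(\theta)<c^8$.

For $m=2$,
$$H=144w+144w^2+128w^3+96w^4+56w^5+24w^6+7w^7+w^8.$$
At $\theta=1/5$ we get $\theta^{-1}H<5956<2.97^8$.

For $m=3$,
$$H=6992w+4876w^2+2760w^3+1220w^4+400w^5+93w^6+14w^7+w^8.$$
At $\theta=2/5$ we get $\theta^{-2}H<344300<4.93^8$.

For large $m$, take $\theta=1-2.2/m$, so that $v=w/m=1/2.2$. The binomial coefficient in (5) is asymptotic to $m^l/l!$. After two rounds, the series divided by $m^4$ tends to $\frac{13}6v+\frac72v^2+3v^3+v^4$. After three rounds, $m^{-8}H$ tends to a limit that is at most
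$$17.69v+37.43v^2+56.01v^3+59.63v^4+44.5v^5+22.5v^6+7v^7+v^8<24.7.$$
Finally, $\theta^{1-m}\to\mathrm e^{2.2}$, and $24.7\,\mathrm e^{2.2}<224<1.97^8$. □

Table 1 compares the exponential growth rates. Table 2 gives exact sizes for quadrics, computed from the same recurrence.

*Table 1. Base of the exponential growth in $n$ of the number of columns.*

| Degree | Bézout number | Lower bound, Theorem 5.5(a) | Upper bound, Proposition 8.1 | Macaulay |
|---|---|---|---|---|
| $m=2$ | $2$ | $2.25$ | $2.97$ | $4$ |
| $m=3$ | $3$ | $3.5$ | $4.93$ | $6.75$ |
| $m$ large | $m$ | $(5m-1)/4$ | $1.97\,m$ | $\sim\mathrm em$ |

*Table 2. Number of columns for quadrics in $n$ variables.*

| $n$ | Macaulay | Balanced tree |
|---|---|---|
| 4 | 56 | 44 |
| 8 | 11 440 | 3 880 |
| 16 | 565 722 720 | 22 562 960 |

## 9 Conclusions and Discussion

For forms of equal degree, all but an exponentially small fraction of the columns of Macaulay's matrix can be discarded. The remaining matrix still decides solvability for every system, and its minors still determine the resultant. No fixed choice of monomial multipliers with the same deciding property comes within a subexponential factor of the Bézout number. For full recursions of order $m\ge3$, stable patterns obey bounds of the same kind. For dense $q$ and fixed $m$, the overhead of the recursion method passes from polynomial to exponential between $\deg q=2$ and $\deg q=3$.

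Several questions remain. First, the upper and lower bases in Table 1 do not meet, and we do not claim that trees are optimal.

Second, the lower bounds depend on their models. Theorem 5.5(a) requires full rank at the system of pure powers. It says nothing about matrices that need only have full rank for generic forms, or about multipliers that are not monomials. Theorem 5.5(b) concerns stable patterns, and not arbitrary schedules for a distant time instant. Theorem 5.5(c) concerns evaluation by the given recursions. It leaves open whether a different algorithm can apply the Stetter-Möller matrices in $m^{n+o(n)}$ operations for fixed $m\ge3$.

Third, the tree sets are designed for dense forms. It would be useful to know which other Newton polytopes admit a comparable reduction of their resultant matrices.

## References

Bleylevens, I., Peeters, R., Hanzon, B., 2005. Efficiency improvement in an nD-systems approach to polynomial optimization. Preprint, 6 November 2005. Published in J. Symbolic Comput. 42 (2007), 30–53.

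Canny, J., Pedersen, P., 1993. An algorithm for the Newton resultant. Technical report, Cornell University.

Checa, C., Emiris, I. Z., 2022. A greedy approach to the Canny-Emiris formula. In: Proc. ISSAC 2022.

D'Andrea, C., Dickenstein, A., 2001. Explicit formulas for the multivariate resultant. J. Pure Appl. Algebra 164, 59–86.

Dietz, P., Sleator, D., 1987. Two algorithms for maintaining order in a list. In: Proc. STOC 1987, 365–372.

Eisenbud, D., 2005. The Geometry of Syzygies. Springer.

Eisenbud, D., Schreyer, F.-O., 2003. Resultants and Chow forms via exterior syzygies. J. Amer. Math. Soc. 16, 537–579.

Emiris, I. Z., 1996. On the complexity of sparse elimination. J. Complexity 12, 134–166.

Emiris, I. Z., Canny, J., 1995. Efficient incremental algorithms for the sparse resultant and the mixed volume. J. Symbolic Comput. 20, 117–149.

Hanzon, B., Jibetean, D., 2003. Global minimization of a multivariate polynomial using matrix methods. J. Global Optim. 27, 1–23.

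Jouanolou, J.-P., 1991. Le formalisme du résultant. Adv. Math. 90, 117–263.

Lazard, D., 1981. Résolution des systèmes d'équations algébriques. Theoret. Comput. Sci. 15, 77–110.

Macaulay, F. S., 1902. Some formulae in elimination. Proc. London Math. Soc. 35, 3–27.

MacWilliams, F. J., Sloane, N. J. A., 1977. The Theory of Error-Correcting Codes. North-Holland.

Martyushev, E., Vráblíková, J., Pajdla, T., 2022. Optimizing elimination templates by greedy parameter search. arXiv:2203.14901.

Möller, H. M., Stetter, H. J., 1995. Multivariate polynomial equations with multiple zeros solved by matrix eigenproblems. Numer. Math. 70, 311–329.

Postnikov, A., 2009. Permutohedra, associahedra, and beyond. Int. Math. Res. Not. 2009, 1026–1106.

Telen, S., Mourrain, B., Van Barel, M., 2018. Solving polynomial systems via truncated normal forms. SIAM J. Matrix Anal. Appl. 39, 1421–1447.
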